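# Augmented Lagrangian branch-and-bound with finite expected tree size on randomly perturbed smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Martínez and Prudente proved that an augmented Lagrangian method with αBB subproblem solutions certifies infeasibility or approximate global optimality in finitely many iterations. Here we study the number of branch-and-bound nodes behind such certificates. We define a method in which each node chooses its own multipliers and penalty parameters, without safeguards, by solving one convex program.

Consider any problem on $[-1,1]^n$ with $m$ equalities, $p$ inequalities, and Lipschitz Hessians. Add to the objective and to these constraints affine terms with independent coefficients, uniform in $[-\sigma,\sigma]$, where $0<\sigma\le1$. If the convex programs are solved exactly, the method with zero tolerances stops almost surely, with an exact global minimizer of the perturbed problem or a proof of its infeasibility. The expected number of nodes is at most $C(q/\sigma)^n\log(2q/\sigma)$, where $q=m+p+1$ and $C$ depends only on $n$ and a known smoothness bound.

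We also determine the cost of small shifts. At distance $\delta$ from a nondegenerate tangency of $m\ge2$ equality constraints in general position, the smallest αBB certificate of infeasibility with shift at most $t$ has $\Theta((\delta+t)^{-(n-m+1)/6})$ boxes, for small $\delta+t$. Consequently, the safeguarded method, used without its optional linear relaxations, has unbounded expected cost as the feasibility tolerance tends to zero, already for two spheres in $\mathbb R^7$.

**Key words:** deterministic global optimization, augmented Lagrangians, finite termination, infeasibility, cluster problem, smoothed analysis.

## 1 Introduction

A deterministic global optimization method must find a good point and prove that no better one exists, or else prove that the constraints cannot be satisfied. The usual measure of this effort is the size of a branch-and-bound tree.

The method of [5, 6] minimizes a sequence of Powell-Hestenes-Rockafellar (PHR) augmented Lagrangians [16] by means of αBB [1]. Birgin, Martínez and Prudente [6] gave computable tests for infeasibility and for approximate optimality, and showed that one of them is eventually satisfied. Their experiments compare node counts with and without shifts (multipliers divided by penalty parameters), and report almost ten million nodes for an infeasible problem with fifteen variables. Their theory does not estimate these counts.

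Two difficulties stand in the way of a bound that is independent of the tolerances. On the one hand, boxes that cannot be discarded accumulate around global minimizers. This cluster effect has been analyzed in terms of local constants of the minimizer in [11, 13, 15, 21]. On the other hand, these constants may be arbitrarily bad, and a problem may be arbitrarily close to the boundary between feasibility and infeasibility. Nearly degenerate problems are rare, but their cost may grow faster than their probability decreases.

We will show that augmented Lagrangians overcome both difficulties on average, provided that their parameters are chosen inside the tree and are not safeguarded. The average is taken in the sense of smoothed analysis [19]: an arbitrary problem with Lipschitz Hessians is perturbed by random affine terms. Theorem 3.1 bounds the expected number of nodes needed to solve the perturbed problem exactly. In fixed dimension, the bound is polynomial in the number of constraints and in the inverse of the perturbation size. No convexity, feasibility, constraint qualification, or second-order condition is assumed. Each node requires the exact solution of one convex program, and the work inside these programs is not counted.

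Two lower bounds explain the design of the method. Theorem 4.1 gives the exact order of the smallest αBB certificate of infeasibility near a tangency in general position. It shows that bounded multipliers lead to large certificates, and Theorem 5.1 shows that random perturbation does not remove this cost. These two results allow any branching rule and any valid diagonal $\alpha$, but do not cover the optional linear relaxations of [6]. Theorem 5.2 gives a perturbed problem on which ordinary Lagrangian bounds, and hence convex envelopes, never close the gap.

Exact finite termination is known for special structures, such as separable concave and quadratic programs [2, 7, 18]. For general problems, exclusion regions [17] dispose of a neighborhood of a nondegenerate stationary point, and nondegeneracy is generic for sufficiently smooth data [20]. Thus, the main content of Theorem 3.1 is the bound on the expectation. We are not aware of an earlier tolerance-independent bound on the expected tree size for general nonlinear programs. Related analyses concern random integer programs [10], local methods [8], and certified Lipschitz optimization [3, 22].

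Several ingredients come from earlier work. Lagrangian bounds at each node were studied in [12]. Optimizing a convexification that includes redundant quadratic terms is the idea of [4]. Local convexity of the augmented Lagrangian under second-order conditions is classical. Summing over boxes the probability of subdivision is close in spirit to the analysis of random implicit surfaces in [9].

Section 2 defines the algorithm and proves its deterministic properties. Section 3 bounds the expected number of nodes. Certificates of infeasibility are studied in Section 4. Two examples are analyzed in Section 5, and Section 6 contains conclusions.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. For a matrix $A$ with no more rows than columns, $\operatorname{sv}(A)=\min_{\|v\|=1}\|A^Tv\|$. A prime denotes a Jacobian. The radius of a cube is half the length of its diagonal.

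## 2 Algorithm

We consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega=[-1,1]^n,\tag{1}$$
where $h$ has $m$ components and $g$ has $p$ components. Its optimal value is $f^*$, with $f^*=+\infty$ in the infeasible case.

The components of $h$ are denoted by $c_i$, $i\in E$. The components of $g$, together with the $2n$ *bounds* $\pm x_j-1$, are denoted by $c_i$, $i\in G$. We write $V(x)=\max\{\|h(x)\|_\infty,\|g(x)_+\|_\infty\}$.

**Assumption A1.** A constant $M\ge3$ is known such that, on $[-2,2]^n$, the values, gradients, and Hessians of $f$ and of every $c_i$ have norm at most $M$, and the Hessians are $M$-Lipschitz.

We use one multiplier and one penalty parameter per constraint. For $w=(\lambda,\rho)$, let
$$L(x,w)=f(x)+\sum_{i\in E\cup G}\Big(\lambda_ic_i(x)+\frac{\rho_i}{2}c_i(x)^2\Big).$$
Let $B\subseteq\Omega$ be a cube with center $z$ and radius $r$. We call $w$ *admissible* for $B$ if $\rho\ge0$ and
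$$\lambda_i\ge0,\qquad\lambda_i+\rho_i\,(c_i(z)-Mr)\ge0\qquad\text{for all }i\in G.\tag{2}$$
Condition (2) makes the shifted inequalities nonnegative throughout $B$. Therefore, on $B$, the function $L$ is a PHR augmented Lagrangian, up to a constant.

The Hessian of $c_i^2/2$ is $4M^2$-Lipschitz, so $\nabla^2L(\cdot,w)$ is $4M^2(1+\|w\|_1)$-Lipschitz. Define
$$\alpha_B(w)=\tfrac12\max\big\{0,\ 4M^2r(1+\|w\|_1)-\lambda_{\min}(\nabla^2L(z,w))\big\},$$
$$\Phi_B(x)=\sup_{w\text{ admissible}}\big\{L(x,w)-\alpha_B(w)\,(r^2-\|x-z\|^2)\big\},\qquad x\in B.\tag{3}$$
The expression in braces is the usual αBB underestimator of $L(\cdot,w)$. It is convex in $x\in B$ and concave in $w$. Thus $\Phi_B$ is convex and lower semicontinuous, and its value at a point is the value of a semidefinite program.

Let $\beta(B)=\min_B\Phi_B\in\mathbb R\cup\{+\infty\}$, and let $x_B$ be any minimizer. Our first result says that this bound is valid and has second-order accuracy.

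**Lemma 2.1.** *Suppose that Assumption A1 holds, and let $C_1=3M^2\sqrt n$. If $x\in B$ is feasible, then $\Phi_B(x)\le f(x)$. If $\beta(B)<+\infty$, then*
$$V(x_B)\le C_1r^2\qquad\text{and}\qquad f(x_B)\le\beta(B)+C_1r^2.\tag{4}$$

*Proof.* Let $x\in B$ be feasible and $i\in G$. By (2), $\lambda_i+\rho_ic_i(x)/2\ge\lambda_i+\rho_ic_i(x)\ge0$. Hence $L(x,w)\le f(x)$, which gives the first claim.

If $\rho=0$, then $\alpha_B(w)\le C_1(1+\|\lambda\|_1)$. Therefore
$$f(x_B)+\sum_i\lambda_ic_i(x_B)-C_1r^2(1+\|\lambda\|_1)\le\beta(B)$$
whenever $\lambda_i\ge0$ for all $i\in G$. We obtain (4) by taking $\lambda=0$, and by letting one $|\lambda_i|$ tend to infinity. □

**Algorithm 2.1**

Let $\varepsilon_{\rm feas}\ge0$ and $\varepsilon_{\rm opt}\ge0$. Initialize $\mathcal S\leftarrow\{\Omega\}$.

**Step 1** Test infeasibility

Select $B\in\mathcal S$ with the smallest $\beta(B)$. If $\beta(B)=+\infty$, stop declaring **Infeasibility**.

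**Step 2** Test feasibility and optimality

If $V(x_B)\le\varepsilon_{\rm feas}$ and $f(x_B)\le\beta(B)+\varepsilon_{\rm opt}$, return $x_B$ declaring **Solution found**.

**Step 3** Split

Replace $B$ in $\mathcal S$ by its $2^n$ subcubes of half the side, and go to Step 1.

A *node* is any cube that enters $\mathcal S$. The cubes of $\mathcal S$ always cover $\Omega$. By Lemma 2.1, every cube that reaches Step 2 satisfies
$$\beta(B)<+\infty\qquad\text{and}\qquad\beta(B)\le f^*.\tag{5}$$

**Theorem 2.1.** *Suppose that Assumption A1 holds. If Algorithm 2.1 declares infeasibility, then (1) is infeasible. If it returns $x_B$, then $V(x_B)\le\varepsilon_{\rm feas}$ and $f(x_B)\le f^*+\varepsilon_{\rm opt}$. The algorithm stops whenever both tolerances are positive or (1) is infeasible.*

*Proof.* Correctness follows from Lemma 2.1 and (5). By (4), no cube with $C_1r^2\le\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}\}$ is split. Neither is a cube with $C_1r^2<\min_\Omega V$. □

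The next theorem shows that positive tolerances are unnecessary under a strong second-order condition. The global minimizer need not be unique.

**Theorem 2.2.** *Suppose that Assumption A1 holds. Assume that every global minimizer has KKT multipliers $\lambda$ for which the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the gradients $\nabla c_i$, $i\in I=E\cup\{i\in G:\lambda_i>0\}$. Then Algorithm 2.1 stops, even with zero tolerances.*

*Proof.* Otherwise, an infinite nested sequence of split cubes shrinks to a point $\bar x$. By (4) and (5), $\bar x$ is a global minimizer.

Take its multipliers $\lambda$. Let $\rho_i$ be a large constant for $i\in I$, and zero otherwise. Then $L(\bar x,w)=f^*$, $\nabla L(\bar x,w)=0$, and $\nabla^2L(\bar x,w)\succ0$. For all sufficiently small cubes of the sequence, $w$ is admissible, $\alpha_B(w)=0$, and $L(\cdot,w)$ is strictly convex on $B$.

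Since $L(x_B,w)\le\beta(B)\le f^*$, we get $x_B=\bar x$ and $\beta(B)=f(x_B)$. The algorithm therefore stops at $B$, a contradiction. □

## 3 Expected number of nodes

The argument of Theorem 2.2 gives no control over nearly degenerate problems. In this section we bound their contribution under the following model.

**Assumption A2.** Each of the $q=m+p+1$ functions $f,h_i,g_i$ is a fixed function plus a random affine function. All $q(n+1)$ random coefficients are independent and uniform in $[-\sigma,\sigma]$, where $0<\sigma\le1$. Assumption A1 holds for every realization, with the same $M$.

The bounds are not perturbed. Throughout this section, the constants in $O(\cdot)$ and the meaning of "small $r$" depend only on $n$ and $M$.

We will use two elementary facts. The first is a form of Graves' theorem [14].

**Lemma 3.1.** *Let $\Gamma$ consist of at most $n$ of the functions $f,c_i$. Assume that the ball with center $x$ and radius $R>0$ lies in $[-2,2]^n$, that $\operatorname{sv}(\Gamma'(x))\ge\omega\ge2M\sqrt nR$, and that $\|u-\Gamma(x)\|\le\omega R/2$. Then $\Gamma(\hat x)=u$ for some $\hat x$ with $\|\hat x-x\|\le2\|u-\Gamma(x)\|/\omega$.*

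*Proof.* Let $A$ be the pseudoinverse of $\Gamma'(x)$. On the ball $\|v\|\le2\|u-\Gamma(x)\|$, the map $v\mapsto v+u-\Gamma(x+Av)$ has Lipschitz constant at most $M\sqrt nR/\omega\le1/2$. It sends $0$ to $u-\Gamma(x)$, so it maps the ball into itself. Its fixed point gives $\hat x=x+Av$. □

For the second fact, let $\|a\|\le M$, and let $J$ have fewer than $n$ rows, with $\operatorname{sv}(J)\ge\omega$ and $0<\omega\le1$. Then
$$\operatorname{sv}\begin{pmatrix}a^T\\J\end{pmatrix}\le e\quad\Longrightarrow\quad\operatorname{dist}(a,\operatorname{range}J^T)\le4Me/\omega.\tag{6}$$
This is trivial if $e\ge\omega/4$. Otherwise, take a unit vector $(\theta,v)$ with $\|\theta a+J^Tv\|\le e$. Then $\omega(1-|\theta|)\le e+M|\theta|$, so $|\theta|\ge\omega/(2M)$, and (6) follows.

For a cube with center $z$ and radius $r$, define the set of nearly active constraints by
$$I=E\cup\{i\in G:c_i(z)\ge-2Mr\}.$$
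The next lemma shows that a cube is split only if the corresponding gradients and $\nabla f$ are nearly dependent. It applies to infeasible problems too.

**Lemma 3.2.** *There is $C_2=C_2(n,M)$ with the following property. If a cube of small radius $r$ is split, then $|c_i(z)|\le C_2r$ for all $i\in I$. Moreover, either $|I|\ge n$ or $\operatorname{sv}((f,c_I)'(z))\le C_2r$.*

*Proof.* The first claim follows from (4) and the definition of $I$.

Suppose that the second claim fails, and put $\Gamma=(f,c_I)$. Then $\operatorname{sv}(\Gamma'(x_B))\ge(C_2-M\sqrt n)r$. Let $u$ have components $f(x_B)-2C_1r^2$ for the objective, $0$ for $i\in E$, and $\min\{c_i(x_B),0\}$ for $i\in I\setminus E$. By (4), $\|u-\Gamma(x_B)\|\le2\sqrt nC_1r^2$.

If $C_2$ is large enough, Lemma 3.1 with $R=r$ gives $\hat x$ such that $\Gamma(\hat x)=u$ and $\|\hat x-z\|\le2r$. For $i\notin I$, we have $c_i(\hat x)\le c_i(z)+2Mr<0$. Thus $\hat x$ is feasible. By (4) and (5), $f(\hat x)<\beta(B)\le f^*$, which is impossible. □

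Lemma 3.2 will give a constant expected number of splits per level. To sum over all levels, we need a further event of small probability. Put
$$\eta=r^{1/(100n)},\qquad\tau=r^{1/8}.$$
Note that $1/\eta\le r^{-1/100}$. We call a cube *regular* if $|I|\le n$ and
$$\operatorname{sv}(c_I'(z))\ge\eta,\qquad|c_i(z)|\le C_2r\ \ (i\in I),\qquad c_i(z)<-\eta\ \ (i\notin I).$$
For empty $I$, the singular value is taken to be $1$.

Consider a regular cube with small $r$, and let $U$ be the closed ball with center $z$ and radius $r^{2/5}$. On $U$, the constraints outside $I$ hold strictly and $\operatorname{sv}(c_I')\ge\eta/2$. Lemma 3.1 therefore gives the following restoration property.

**(R)** If $x\in U$ and $\|u-c_I(x)\|\le\sqrt r$, then $c_I(\hat x)=u$ for some $\hat x$ with $\|\hat x-x\|\le4\|u-c_I(x)\|/\eta$.

Let $y$ be the point that the proof of Lemma 3.1 produces from $x=z$ and $u=0$. It is feasible, it satisfies $\|y-z\|=O(r/\eta)$, and it does not depend on the objective function. Set $J=c_I'(y)$ and $T=\ker J$, and decompose
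$$\nabla f(y)=\gamma-J^T\lambda,\qquad\gamma\in T.\tag{7}$$
Finally, let $\ell=f+\lambda^Tc_I$ and $H=\nabla^2\ell(y)$. Let $\kappa$ be the smallest eigenvalue of the quadratic form $H$ on $T$, with $\kappa=+\infty$ if $T=\{0\}$.

The following lemma is where the penalty terms are used.

**Lemma 3.3.** *If a regular cube of small radius $r$ is split, then $\|\gamma\|=O(r/\eta^2)$ and at least one of the following holds:*

1. *$|\lambda_i|\le\tau$ for some $i\in I\setminus E$.*
2. *$T\ne\{0\}$, and $|\gamma^Tv|=O(\tau r/\eta^2)$ for every unit eigenvector $v\in T$ associated with $\kappa$.*

*Proof.* If $|I|=n$, then $\gamma=0$. Otherwise, Lemma 3.2 gives $\operatorname{sv}((f,c_I)'(y))=O(r/\eta)$, and (6) gives $\|\gamma\|=O(r/\eta^2)$.

We have $\|\lambda\|=O(1/\eta)$. Hence the norm and the Lipschitz constant of $\nabla^2\ell$ are $O(1/\eta)$. Also, by (4) and (5),
$$f(y)\le f^*+O(r/\eta).\tag{8}$$
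From now on, assume that the first alternative fails.

*Signs of the multipliers.* Suppose that $\lambda_i<-\tau$ for some $i\in I\setminus E$. Apply (R) at $y$, with $u_i=-\sqrt r$ and all other components of $u$ equal to zero. The resulting point lies in $U$ and is feasible. Moreover,
$$f(\hat x)=\ell(\hat x)+\lambda_i\sqrt r\le f(y)+O(r/\eta^3)-r^{5/8}.$$
By (8), this is smaller than $f^*$, a contradiction. Therefore $\lambda_i>\tau$ for all $i\in I\setminus E$.

*An upper bound for $f^*$.* Define $Q(\xi)=\gamma^T\xi+\frac12\xi^TH\xi$ for $\xi\in T$. Let $\|\xi\|\le r^{5/12}$. Since $c_I(y+\xi)=O(\|\xi\|^2)$, property (R) gives a feasible $\hat x\in U$ with $c_I(\hat x)=0$ and $\|\hat x-y-\xi\|=O(\|\xi\|^2/\eta)$.

Between $y+\xi$ and $\hat x$, we have $\|\nabla\ell\|=O((r+\|\xi\|)/\eta^2)$. Since $f(\hat x)=\ell(\hat x)$, Taylor's formula gives
$$f^*\le f(y)+Q(\xi)+O\big((r+\|\xi\|)\|\xi\|^2/\eta^3\big).\tag{9}$$

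*Convexification.* Let $\bar\rho=r^{-1/4}$. For $\xi\in T$ and $\zeta\perp T$, we have $2|\xi^TH\zeta|\le\tau\|\xi\|^2+\|H\|^2\|\zeta\|^2/\tau$. Moreover, $\bar\rho\eta^2/4\ge1+\|H\|+\|H\|^2/\tau$ for small $r$. Thus
$$(\xi+\zeta)^T(H+\bar\rho J^TJ)(\xi+\zeta)\ge\xi^TH\xi-\tau\|\xi\|^2+\|\zeta\|^2.\tag{10}$$

For $\|\mu-\lambda\|\le\sqrt r$, let $w(\mu)$ have multipliers $\mu$ and penalty parameters $\bar\rho$ on $I$, and zeros elsewhere. It is admissible, because $\mu_i\ge\tau/2\ge3Mr\bar\rho$ for $i\in I\setminus E$.

Since $\|w(\mu)\|_1=O(\bar\rho)$, the Hessian of $L(\cdot,w(\mu))$ differs on $U$ from $H+\bar\rho J^TJ$ by $O(\bar\rho r^{2/5})=o(\tau)$. The term $4M^2r(1+\|w(\mu)\|_1)$ is also $o(\tau)$. With $\kappa_1=\min\{\kappa,1\}$, inequality (10) yields
$$\nabla^2L(\cdot,w(\mu))\succeq(\kappa_1-2\tau)\,\mathrm{Id}\ \text{ on }U,\qquad2\alpha_B(w(\mu))\le\max\{0,2\tau-\kappa_1\}.\tag{11}$$
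We now consider two cases.

*Case 1 ($\kappa\ge3\tau$).* By (11), each $L(\cdot,w(\mu))$ is strongly convex on $U$ with modulus $\tau$, and $\alpha_B(w(\mu))=0$.

Let $\bar x$ minimize $f$ on $U\cap\{c_I=0\}$. On this set $f=L(\cdot,w(\lambda))$, and $\nabla L(y,w(\lambda))=\gamma$. Hence $\|\bar x-y\|\le2\|\gamma\|/\tau=O(r^{7/8}/\eta^2)$. So $\bar x$ is interior to $U$, and $\nabla f(\bar x)+c_I'(\bar x)^T\mu=0$ for some $\mu$.

From $c_I'(\bar x)^T(\lambda-\mu)=\nabla\ell(\bar x)$, we get $\|\mu-\lambda\|=O(r^{7/8}/\eta^4)\le\sqrt r$. Since $\nabla L(\bar x,w(\mu))=0$ and $B\subset U$,
$$f^*\ge\beta(B)\ge L(x_B,w(\mu))\ge f(\bar x)+\frac\tau2\|x_B-\bar x\|^2.$$
The point $\bar x$ is feasible. Therefore $x_B=\bar x$ and $\beta(B)=f(x_B)$, and the algorithm stops at $B$. This case cannot occur for a split cube.

*Case 2 ($\kappa<3\tau$).* Let $v\in T$ be a unit eigenvector associated with $\kappa$. If $\kappa<-\tau$, take $\xi=\pm r^{5/12}v$ in (9), with $\gamma^T\xi\le0$. This gives $f^*\le f(y)-\frac12r^{23/24}+O(r^{5/4}/\eta^3)$, contradicting (8). Thus $|\kappa|\le3\tau$ and, by (11), $\alpha_B(w(\lambda))\le2\tau$.

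Let $\xi_0$ be the projection of $x_B-y$ onto $T$. We have $\|x_B-y\|=O(r/\eta)$. By (5), (10), and Taylor's formula, whose remainder is $O(\bar\rho r^3/\eta^3)$,
$$f^*\ge L(x_B,w(\lambda))-2\tau r^2\ge f(y)+Q(\xi_0)-O(\tau r^2/\eta^2).$$
On the other hand, (9) gives $f^*\le f(y)+Q(\xi_0\pm rv)+O(r^3/\eta^6)$. Therefore, for both signs,
$$-O(\tau r^2/\eta^2)\le Q(\xi_0\pm rv)-Q(\xi_0)=\pm r\,(\gamma^Tv+\kappa\,\xi_0^Tv)+\kappa r^2/2.$$
It follows that $|\gamma^Tv|=O(\tau r/\eta^2)$. □

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumption A2 holds, and that $\beta(B)$ and $x_B$ are computed exactly. For all $\varepsilon_{\rm feas},\varepsilon_{\rm opt}\ge0$, the number $N$ of nodes of Algorithm 2.1 satisfies*
$$\mathbb E[N]\le C\,(q/\sigma)^n\log(2q/\sigma),$$
*where $C$ depends only on $n$ and $M$. In particular, with zero tolerances, the algorithm almost surely returns a global minimizer of the perturbed problem or proves that it is infeasible.*

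*Proof.* We bound the number of splits by counting Borel events that depend neither on the tolerances nor on the way ties are broken. Level $k$ has radius $r=2^{-k}\sqrt n$. The levels on which $r$ is not small contribute $O(1)$ nodes. Fix any other level.

For each cube, the number $b$ of bounds in $I$ is deterministic. Their gradients are orthonormal, so $b\le n$. There are $O(r^{b-n})$ cubes with a given $b$. The other constraints will be called *random*. Assumption A2 has the following consequences.

**(P1)** Given all the linear coefficients, the values of the random constraints at $z$ are independent. Each belongs to a given interval of length $t$ with probability at most $t/\sigma$.

**(P2)** The random gradients at $z$, including $\nabla f(z)$, are independent. Each lies within distance $t$ of a given subspace of codimension $d$ with probability $O((t/\sigma)^d)$.

**(P3)** Let $A$ have $e\le n$ rows, each of them the gradient of a bound in $I$ or a distinct random gradient. Then $\mathbb P[\operatorname{sv}(A)\le t]=O((t/\sigma)^{n-e+1})$.

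To verify (P3), we may assume that $t\le1/2$. If $\|v\|=1$ and $\|A^Tv\|\le t$, orthonormality of the deterministic rows forces some random row to have a coefficient bounded away from zero. That row is within $O(t)$ of the span of the others, and (P2) applies.

*First estimate.* By Lemma 3.2, a split cube falls under one of two cases. If $|I|\ge n$, some $n-b$ random constraints are $O(r)$ at $z$. If $|I|=b+j<n$, then $j$ random constraints are $O(r)$ at $z$, and a matrix with $b+j+1$ rows has singular value $O(r)$.

By (P1) and (P3), each choice of random constraints has probability $O((r/\sigma)^{n-b})$, in both cases. There are $O(q^n)$ choices. Thus the number $N_k$ of cubes split at level $k$ satisfies
$$\mathbb E[N_k]=O(q^n\sigma^{-n}).\tag{12}$$

*Second estimate.* We claim that
$$\mathbb E[N_k]=O(q^{n+1}\sigma^{-2n-1}\eta).\tag{13}$$
By Lemma 3.2, every split cube falls under one of the following four cases.

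*(a) A bound outside $I$ satisfies $c_i(z)\ge-\eta$.* For each $b$, there are only $O(\eta r^{b-n})$ such cubes. The first estimate gains a factor $O(\eta)$.

*(b) A random constraint outside $I$ satisfies $c_i(z)\ge-\eta$, or $|I|>n$.* Besides the constraints used in the first estimate, one more random constraint satisfies $|c_i(z)|\le\eta$. By (P1), we gain a factor $O(q\eta/\sigma)$.

In the remaining two cases, fix a candidate set $I$ with $|I|=b+j\le n$, and put $d=n-|I|$.

*(c) $\omega:=\operatorname{sv}(c_I'(z))<\eta$.* By (P3), $\mathbb P[\omega\le t]=O((t/\sigma)^{d+1})$. If $d\ge1$, Lemma 3.2 and (6) place $\nabla f(z)$ within $O(r/\omega)$ of a subspace of codimension $d$.

Hence, for every $d\ge0$, the probability of the required events, given the constraint gradients, is $O((r/\sigma)^j(r/(\omega\sigma))^d)$. We sum over the ranges $2^{-l-1}\eta<\omega\le2^{-l}\eta$, $l\ge0$. The sum is geometric, and equals $O(r^{n-b}\sigma^{-2n-1}\eta)$.

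*(d) The cube is regular.* The conditions on $c_I(z)$ have probability $O((r/\sigma)^j)$. Now condition on all the constraints. This fixes $y$, $J$, and $T$, with $\dim T=d$. The vector $\nabla f(y)$ still has density at most $\sigma^{-n}$, and its norm is at most $M$.

We bound the volume of the set of vectors (7) allowed by Lemma 3.3. The component $\gamma$ lies in a ball of $T$ of radius $O(r/\eta^2)$.

Under the first alternative, the component $-J^T\lambda$ lies within $M\tau$ of one of at most $n$ hyperplanes of $T^\perp$. Under the second, fix this component. It determines $\lambda$, and hence $H$, because affine perturbations do not change Hessians. Then $\gamma$ lies in a fixed slab of width $O(\tau r/\eta^2)$.

By Fubini's theorem, the volume is $O(r^d\tau\eta^{-2n})=O(r^d\eta)$ under both alternatives. So this case has probability $O(r^{n-b}\sigma^{-2n}\eta)$.

Summing (c) and (d) over $O(q^n)$ candidate sets and $O(r^{b-n})$ cubes completes the proof of (13).

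Finally, $\eta=O(2^{-k/(100n)})$. Let $k_0=\lceil100n\log_2(q\sigma^{-n-1})\rceil$. We use (12) for $k\le k_0$. By (13), the later levels contribute $O(q^n\sigma^{-n})$ in total. Since $N=1+2^n\sum_kN_k$, the theorem follows. □

**Remark.** The proofs of (4) and (12) use only $\rho=0$. Thus, if (3) is restricted to ordinary Lagrangians, the expected number of nodes with both tolerances equal to $\varepsilon\in(0,1]$ is $O((q/\sigma)^n\log(2/\varepsilon))$. Theorem 5.2 will show that this variant need not stop with zero tolerances.

## 4 Size of the certificates of infeasibility

We now return to the scheme of [6], in which one augmented Lagrangian is used on all of $\Omega$. For a small vector $u$, consider
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)+u=0,\quad x\in\Omega.\tag{14}$$
Assumption A1 is supposed to hold for all small $u$. In this section, constants may depend on $f$ and $h$. Let $f^{\max}=\max_\Omega f$.

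The next assumption describes a nondegenerate tangency, at which feasibility is about to be lost.

**Assumption A3.** We have $2\le m\le n$, and the only zero of $h$ in $\Omega$ is an interior point $x^*$. The matrix $J=h'(x^*)$ has rank $m-1$. For a unit vector $\nu$ with $J^T\nu=0$, the matrix $\sum_i\nu_i\nabla^2h_i(x^*)$ is positive definite on $T=\ker J$.

We put $d=\dim T=n-m+1$. The lower bounds also require general position.

**Assumption A4.** No row of $J$ vanishes, and any $m-1$ columns of $J$ are linearly independent. If $v\in T$ has exactly $m$ nonzero coordinates, then $h''(x^*)[v,v]$ is not a multiple of $\nu$. Finally, $f(x^*)<f^{\max}$.

For $\theta\ge0$ and a shift $s\in\mathbb R^m$, define
$$F(x)=\theta\,(f(x)-f^{\max})+\frac12\sum_{i=1}^m(h_i(x)+u_i+s_i)^2-\frac12\|s\|^2.\tag{15}$$
This function is nonpositive at feasible points. A *certificate with parameters $(\theta,s)$* is a finite cover of $\Omega$ by boxes $[x^-,x^+]\subseteq\Omega$, each of one of the following types:

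- **(a)** For some $\alpha\in\mathbb R^n_+$, the function $F(x)-\sum_j\alpha_j(x_j-x_j^-)(x_j^+-x_j)$ is convex and positive on the box.
- **(b)** The minima over the box of the $m+2$ terms of (15) have a positive sum.
- **(c)** Some $h_i+u_i$ has no zero in the box.

Suppose that the method of [6] is run as in its experiments on infeasible problems. That is, linear relaxations of the constraints are not supplied, the interval bound for the augmented Lagrangian is computed term by term, and the range of $f$ is bounded over all of $\Omega$.

Its infeasibility test then implies that the proved lower bound for the subproblem exceeds $f^{\max}+\|\lambda\|^2/(2\rho)$. Dividing by $\rho$, we see that the leaves of the last tree form a certificate with $\theta=1/\rho$ and $s=\lambda/\rho$. If the constraint tests alone discard every box, the leaves form a certificate with $\theta=0$ and $s=0$. In either case, a safeguard $\|\lambda\|\le\Lambda$ gives $\|s\|\le\Lambda\theta$.

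Write $\varphi=\nu^Th$ and $h^\perp=h-\varphi\nu$. Near $x^*$, the equation $h^\perp=0$ defines a $d$-dimensional manifold $\mathcal M$ tangent to $T$. Let $\mathcal M_\tau$ be its part within distance $\sqrt\tau$ of $x^*$, where $\tau>0$ is now a free parameter. Since $\nabla\varphi(x^*)=0$, we have $h=O(\tau)$ on $\mathcal M_\tau$.

The following lemma limits how much of this set one box can cover, whatever its shape.

**Lemma 4.1.** *Suppose that Assumptions A3 and A4 hold, and let $\tau$ be small. If $\|u\|\le\tau$, a box of type (c) meets $\mathcal M_\tau$ in a set of diameter $O(\tau^{2/3})$. If $\|u\|+\|s\|\le\tau$, the same holds for types (a) and (b).*

*Proof.* Let the box contain two points of $\mathcal M_\tau$ at distance $\Delta>0$, and let $\bar x$ be their midpoint. Since $\Delta\le2\sqrt\tau$, we have $h(\bar x)=O(\tau)$.

By Assumption A4, every unit vector of $T$ has at least $m$ nonzero coordinates. The direction of the chord approaches $T$ as $\tau\to0$. By compactness, there are a constant $c_0>0$ and a set $S$ of $m$ coordinates in which the two points differ by at least $2c_0\Delta$. Hence, if $e$ is supported on $S$ and $\|e\|\le c_0\Delta$, then $\bar x+e$ lies in the box and
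$$h(\bar x+e)=Je+O(\tau).\tag{16}$$

The columns of $J$ indexed by $S$ span $\operatorname{range}J=\nu^\perp$. In particular, no row of this submatrix vanishes. If $\Delta/\tau$ exceeds a suitable constant, (16) shows that every $h_i$ takes all the values of $[-\tau,\tau]$ on the box. This excludes types (b) and (c), so $\Delta=O(\tau)$ for these types.

For type (a), positivity at $\bar x$ gives
$$c_0^2\Delta^2\sum_{j\in S}\alpha_j+\theta\,(f^{\max}-f(\bar x))=O(\tau^2).$$
Therefore $\theta=O(\tau^2)$ and $\sum_{j\in S}\alpha_j=O(\tau^2/\Delta^2)$.

Since $J$ has rank $m-1$, there is a unit vector $v\in T$ supported on $S$. By Assumption A4, some unit vector $e_S$ supported on $S$ satisfies $(Je_S)^Th''(x^*)[v,v]=-c_S<0$. At $x=\bar x+c_0\Delta e_S$, we have $h'(x)v=O(\sqrt\tau)$. So, by (16),
$$v^T\nabla^2F(x)v=O(\theta)+\|h'(x)v\|^2+(h(x)+u+s)^Th''(x)[v,v]=-c_0c_S\Delta+O(\tau).$$
Convexity of the underestimator requires $2\sum_{j\in S}\alpha_j\ge c_0c_S\Delta-O(\tau)$. There are finitely many sets $S$. Thus $\Delta=O(\tau+\tau^2/\Delta^2)$, and $\Delta=O(\tau^{2/3})$. □

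We can now describe how the size of a certificate depends on the shift.

**Theorem 4.1.** *Suppose that Assumptions A1, A3, and A4 hold. There are constants $C,\tau_0>0$ with the following properties.*

1. *If $0<\|u\|+\|s\|\le\tau_0$, every certificate with shift $s$ has at least $C^{-1}(\|u\|+\|s\|)^{-d/6}$ boxes.*
2. *Let $u=\delta\nu$ and $s=t\nu$, with $\delta>0$, $t\ge0$, and $\delta+t\le\tau_0$. Then $\min_\Omega\|h+u\|=\delta$, and some certificate with shift $s$ has at most $C(\delta+t)^{-d/6}$ boxes.*
3. *Fix $\Lambda\ge0$. For all sufficiently small $u\ne0$, every certificate with $\|s\|\le\Lambda\theta$ has at least $C^{-1}\|u\|^{-d/6}$ boxes.*
4. *For $u=\delta\nu$, the number of nodes of Algorithm 2.1 remains bounded as $\delta\downarrow0$, even with zero tolerances.*

*Proof.* *Part 1.* Let $\tau=\|u\|+\|s\|$. The projection of $\mathcal M_\tau$ onto $T$ contains a ball of radius $\sqrt\tau/2$. By Lemma 4.1, each box accounts for volume $O(\tau^{2d/3})$ of this ball. The number of boxes is therefore at least a constant times $\tau^{d/2-2d/3}=\tau^{-d/6}$.

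*Part 2.* Take $\theta=0$ and $\tau=\delta+t$. Then
$$F=\Psi_\tau+\frac{\tau^2-t^2}{2},\qquad\text{where}\quad\Psi_\tau=\frac12\|h\|^2+\tau\varphi.$$
It suffices to cover $\Omega$ by cubes on which an αBB underestimator of $\Psi_\tau$ is nonnegative.

By Assumption A3, $J^TJ+t_1\nabla^2\varphi(x^*)\succ0$ for some $t_1>0$. Write $A(x)$ for the Jacobian of $h^\perp$, and $R=\|x-x^*\|$. On a small ball $W$ around $x^*$, we have $\varphi\le t_1/2$ and, for some $c_1>0$,
$$A^TA+t_1\nabla^2\varphi\succeq c_1\mathrm{Id},\qquad\tfrac12\|h^\perp\|^2+t_1\varphi\ge c_1R^2.\tag{17}$$
Let $\tau\le t_1/2$. The second inequality gives $R^2=O(\|h\|)$ and $\Psi_\tau\ge\frac14\|h\|^2+c_1\tau R^2/t_1$. It also gives $\varphi=\varphi_++O(\|h^\perp\|)$, so
$$\nabla^2\Psi_\tau=A^TA+\nabla\varphi\nabla\varphi^T+(\varphi_++\tau)\nabla^2\varphi+O(\|h^\perp\|).$$
Since $\tau\le\varphi_++\tau\le t_1$, the first inequality of (17) applies. We conclude that, on $W$ and for some $c_2>0$,
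$$\Psi_\tau\ge c_2\big(\|h^\perp\|^2+R^4+\tau R^2\big),\qquad\nabla^2\Psi_\tau\succeq\big(c_2\tau-O(\|h^\perp\|)\big)\mathrm{Id}.\tag{18}$$
Outside the concentric ball of half the radius, $\Psi_\tau$ exceeds a positive constant for all small $\tau$. Thus $\Psi_\tau\ge0$ on $\Omega$, with equality at $x^*$. Taking $\tau=\delta$, we obtain $\min_\Omega\|h+\delta\nu\|=\delta$.

Now subdivide $\Omega$ dyadically. On each cube, use the smallest common $\alpha\ge0$ that convexifies $\Psi_\tau$, and split the cube if the underestimator takes a negative value.

A split cube of radius $r$ contains a point $x$ with $0\le\Psi_\tau(x)<\alpha r^2$. Since $\alpha=O(1)$, it lies in $W$ once $r$ is below a constant. By (18), $\alpha=O(\|h^\perp(x)\|+r)$, and hence $\|h^\perp(x)\|^2=O(r^2\|h^\perp(x)\|+r^3)$. It follows that
$$\|h^\perp(x)\|=O(r),\qquad\alpha=O(r),\qquad R^4+\tau R^2=O(r^3).$$
Since $\alpha>0$, (18) also gives $\tau=O(r)$.

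Thus the cube lies within $O(r)$ of $\mathcal M$, and within $O(r\min\{r^{-1/4},(r/\tau)^{1/2}\})$ of $x^*$. There are $O(\min\{r^{-1/4},(r/\tau)^{1/2}\}^d)$ such cubes. Summing over the levels gives two geometric series that meet at $r=\tau^{2/3}$. The total is $O(\tau^{-d/6})$.

*Part 3.* Let $\delta=\|u\|$. If all the boxes that meet $\mathcal M_\delta$ are of type (c), the count of Part 1 applies with $\tau=\delta$.

Otherwise, $F(x)>0$ at some $x\in\mathcal M_\delta$. Since $h(x)+u=O(\delta)$,
$$\theta\,(f^{\max}-f(x))=O(\delta^2+\delta\|s\|)=O(\delta^2+\Lambda\delta\theta).$$
For small $\delta$, this gives $\theta=O(\delta^2)$ and $\|s\|\le\delta$. Part 1 now applies.

*Part 4.* Let $w$ have multipliers $(\tau_0-\delta)\nu$ and unit penalty parameters on the equalities, and zeros on the bounds. For $K>0$, we have $L(\cdot,Kw)=f+KF$, where $F$ is $\Psi_{\tau_0}$ plus a positive constant.

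The function $\Psi_{\tau_0}$ is nonnegative, does not depend on $\delta$, and has positive definite Hessian at $x^*$. Hence there are a radius and a neighborhood of $x^*$, both independent of $\delta$, such that all smaller cubes meeting this neighborhood have $\alpha_B(Kw)=0$ for large $K$. Letting $K\to\infty$ gives $\beta(B)=+\infty$ for these cubes.

Outside this neighborhood, $\|h+\delta\nu\|$ exceeds a positive constant for small $\delta$. By (4), all sufficiently small cubes there also have $\beta(B)=+\infty$. So the depth of the tree is bounded independently of $\delta$. □

## 5 Examples

### 5.1 Safeguarded multipliers

Let $e=(1,\dots,1)^T/\sqrt n$, and consider the data
$$f(x)=x_1,\qquad h_1(x)=\|x-e\|^2-1,\qquad h_2(x)=\|x+2e\|^2-4.\tag{19}$$
The constraints describe two spheres that touch at the origin. After the perturbation of Assumption A2, Algorithm 2.1 has finite expected size by Theorem 3.1. The safeguarded method behaves differently.

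**Theorem 5.1.** *Let $n\ge7$, and perturb (19) as in Assumption A2. Run the method of [6] with fixed safeguards and without linear relaxations, as described in Section 4. For any branching rule and any valid diagonal $\alpha$, its expected number of nodes tends to infinity as $\varepsilon_{\rm feas}\to0$.*

*Proof.* For (19), the rows of $J$ are $-2e^T$ and $4e^T$. Moreover, $\nu=(2,1)^T/\sqrt5$ and $h''[v,v]=2\|v\|^2(1,1)^T$. So Assumptions A3 and A4 hold, with $d=n-1$.

Small affine perturbations transform the spheres into spheres. Fix all the random coefficients except the constant term $a_0$ of $h_1$, in a small neighborhood of zero. This neighborhood has positive probability. By continuity, the spheres are externally tangent for some value $a_0^*\in(-\sigma/2,\sigma/2)$. At this tangency, Assumptions A3 and A4 hold, and $\nu$ has positive components.

For $a_0=a_0^*+\delta$, we obtain (14) with $u=(\delta,0)^T$. The function $\nu^Th$ is a convex quadratic with minimum zero, so $\|h+u\|\ge\nu_1\delta$. If $\nu_1\delta>\varepsilon_{\rm feas}$, the method can stop only with a certificate of infeasibility.

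By Part 3 of Theorem 4.1, the conditional expected number of nodes is at least a positive constant times
$$\int_{\varepsilon_{\rm feas}/\nu_1}^{\delta_0}\delta^{-(n-1)/6}\,d\delta$$
for some $\delta_0>0$. For $n\ge7$, this integral tends to infinity as $\varepsilon_{\rm feas}\to0$. Fatou's lemma completes the proof. □

### 5.2 Ordinary Lagrangian bounds

With one equality constraint, the Lagrangian bound on a box $D$ is $\sup_\lambda\min_D(f+\lambda h)$. By the minimax theorem, it is at least as strong as any bound obtained from convex underestimators of $f$, $h$, and $-h$ on $D$. Consider, in $\mathbb R^2$,
$$f(x)=-x_1^2-x_2^2-3x_1x_2,\qquad h(x)=x_1+x_2.\tag{20}$$

**Theorem 5.2.** *Perturb (20) as in Assumption A2, with $\sigma$ sufficiently small. For every realization and every $\varepsilon\in(0,1/4)$, a cover of $\Omega$ by boxes with Lagrangian bounds at least $f^*-\varepsilon$ has at least $\log_{10}(1/(2\sqrt\varepsilon))$ members. In particular, there is no such finite cover for $\varepsilon=0$.*

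*Proof.* The feasible set contains the points $x^*+t(1,-k)^T$, $0\le t\le1/2$, where the minimizer $x^*$ is close to $0$ and $k$ is close to $1$. At these points, $f=f^*+(3k-1-k^2)t^2\le f^*+2t^2$.

Suppose that a box contains the points with parameters $t_1<t_2$. It then contains the other two vertices of the rectangle that they span. The average of $h$ at these two vertices is zero. Since $1+3k+k^2\ge4$, the average of $f$ is at most
$$f^*+\tfrac12(t_1+t_2)^2-(t_2-t_1)^2.$$
The Lagrangian bound cannot exceed this number. Hence $t_2-t_1\le(t_1+t_2)/\sqrt2+\sqrt\varepsilon$. If $t_1\ge\sqrt\varepsilon$, this implies $t_2\le10t_1$. Covering the interval $[\sqrt\varepsilon,1/2]$ requires the stated number of boxes. □

## 6 Conclusions and future research

For problems with Lipschitz Hessians and random affine perturbations, exact global optimization reduces to a number of convex programs whose expectation is finite, whether or not the problem is feasible. Penalty terms make the relaxations exact near nondegenerate solutions. Shifts that do not vanish keep the tree bounded near the tangencies of Section 4. The examples show that the expected cost can become unbounded with ordinary Lagrangian bounds, and also with a single safeguarded augmented Lagrangian when linear relaxations are not used.

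The constant in Theorem 3.1 is large, and the bound is exponential in $n$. We do not claim that its dependence on $q$ and $\sigma$ is optimal. Finding the best exponents, analyzing inexact solution of the node problems, and testing the bound (3) numerically remain to be done.
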